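# The Worst-Case Loss of Federated Learning for Every Dataset Size Vector, Divergence Vector and Scheduled Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Client scheduling in wireless federated learning (FL) is usually guided by an upper bound on the loss. Han et al. gave a one-round bound in terms of a dataset size vector and a data divergence vector, while the best multi-round bounds compress both vectors into a root-mean-square divergence. Under the assumptions of Han et al., we determine the worst-case loss up to a universal constant, for every pair of vectors, every scheduled set, every admissible learning rate and every number of local epochs. The result holds for one round and for the average over $N$ rounds, and within a factor $O(\log^2N)$ for the final model. It shows that client drift costs a *truncated* second moment of the divergences, which can be arbitrarily smaller than their mean square. We then let each client use its own number of epochs, and obtain a rate governed by the mean divergence. This can improve on every fixed design with a common number of epochs by a factor of order $\sqrt N$.

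## I. Introduction

In FL, clients train on their own data and a server averages their models [1]. Over a wireless network, the server must decide which clients upload and how long they train. It cannot observe the resulting loss in advance, so it optimizes a bound instead. Such a bound should reflect the contribution of each client, since clients differ in both the amount and the distribution of their data.

Building on [2], Han et al. [3] bounded the loss after one round for convex, Lipschitz and smooth losses. Their bound depends on the weight $w_i$ and gradient divergence $\delta_i$ of each client and on the scheduled set. It grows exponentially in the number $\tau$ of local epochs, and no lower bound accompanies it.

Sharper results are known for full participation and a scalar measure of heterogeneity. Let $\beta$ be the smoothness constant, $B$ the initial distance to a minimizer, and $\zeta$ a uniform bound on the root-mean-square divergence. With exact gradients, $N$ rounds and a tuned learning rate, the best rate we know of is

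$$
\frac{\beta B^2}{\tau N}+\min\Big\{\frac{\zeta B}{\sqrt N},\ \frac{(\beta\zeta^2B^4)^{1/3}}{N^{2/3}}\Big\}. \tag{1}
$$

The second entry of the minimum is from [4], [5], and the first is a recent result of Patel et al. [6]. The lower bound in [6], which follows earlier bounds for divergence at the optimum [7], [8], has $\zeta^2/\beta$ in place of $\zeta B/\sqrt N$. These results cannot distinguish one small, very atypical client from many mildly atypical ones.

Unequal numbers of epochs have also been studied. FedNova [9] normalizes the updates to remove the resulting bias, and [10] optimizes aggregation weights for a method with control variates. These analyses keep each client's learning rate times its number of epochs at $O(1/\beta)$.

This paper keeps the client-level description of [3] and finds the true order of the loss. Its contributions are the following.

- We bound the loss by an initialization term, a scheduling bias and a truncated second moment of the divergences. In the model of [3], this bound implies (1) and can be smaller by an unbounded factor.
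- We prove a matching lower bound for *each* choice of the vectors, the scheduled set and the training parameters.
- With individual numbers of epochs, we replace the root-mean-square divergence in $\zeta B/\sqrt N$ by the mean $\sum_iw_i\delta_i$. The lower bound shows that a fixed design with a common number of epochs cannot achieve this in general.

Section II describes the model, Section III gives the matching bounds, Section IV designs the epochs, and Section V concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. Model Aggregation

There are $U$ clients. Client $i$ has loss $F_i:\mathbb R^d\to\mathbb R$ and holds a fraction $w_i>0$ of the data. The global loss is $F=\sum_{i=1}^Uw_iF_i$.

The server schedules a nonempty set $S$. Put $W=\sum_{i\in S}w_i$ and $\tilde w_i=w_i/W$. In round $n$, each client in $S$ starts from $\theta_i^{n,0}=\theta^{n-1}$ and performs $\tau$ full-batch epochs:

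$$
\theta_i^{n,m+1}=\theta_i^{n,m}-\eta\nabla F_i(\theta_i^{n,m}),\qquad
\theta^n=\sum_{i\in S}\tilde w_i\theta_i^{n,\tau}. \tag{2}
$$

Throughout, $0<\eta\le1/\beta$.

### B. Problem Formulation

We call $(S,\eta,\tau)$ a *design*. The channel, latency and energy constraints of [3] only determine which designs are feasible, so we treat all designs. Let $\theta^*$ minimize $F$, and write $f_n=F(\theta^n)-F(\theta^*)$. For a design used in $N$ consecutive rounds, we seek

$$
\mathcal W=\sup\ \frac1N\sum_{n=1}^Nf_n .
$$

The supremum is over all dimensions, losses and initial models that satisfy the assumptions below. The case $N=1$ is the per-round problem of [3].

## III. Convergence Analysis

### A. Definition and Assumption

The first four assumptions are those of [3]. We also allow $\rho=\infty$.

**Assumption 1.** Every $F_i$ is convex.

**Assumption 2.** Every $F_i$ is $\rho$-Lipschitz.

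**Assumption 3.** Every $\nabla F_i$ is $\beta$-Lipschitz.

**Assumption 4.** $\|\nabla F_i(\theta)-\nabla F(\theta)\|\le\delta_i$ for all $i$ and $\theta$.

**Assumption 5.** $F$ has a minimizer $\theta^*$ with $\|\theta^0-\theta^*\|\le B$, and $f_0\le\Delta$.

We take $B>0$ and normalize the parameters so that

$$
\Delta\le\min\{\beta B^2/2,\ \rho B\},\qquad \delta_i\le2\rho,\qquad w_i\delta_i\le\sum_{j\ne i}w_j\delta_j . \tag{3}
$$

A parameter that violates (3) can be lowered without changing the class of instances. For the last condition, this follows from $\sum_jw_j(\nabla F_j-\nabla F)=0$.

We use the notation

$$
h=\eta\tau,\quad T=Nh,\quad \hat T=T+\beta h^2,\quad \sigma=\min\{1,\beta T\},\quad
\delta_{(p)}=\Big(\sum_{i\in S}\tilde w_i\delta_i^p\Big)^{1/p},\quad \bar\delta=\delta_{(1)} .
$$

Let $\kappa=0$ if $\tau=1$, and $\kappa=\min\{1,4\beta h\}$ otherwise.

**Definition 1.** The *scheduling bias* is

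$$
b=\frac1W\min\Big\{\sum_{i\in S}w_i\delta_i,\ \sum_{i\notin S}w_i\delta_i\Big\}.
$$

**Definition 2.** For $r\ge0$, let

$$
\Phi(r)=\kappa\sum_{i\in S}\tilde w_i\,\delta_i\min\{h\delta_i,\ r\}.
$$

The *critical radius* $r_*$ is the largest solution of $\Phi(r)=r^2/\hat T$. The *drift penalty* is $P=\Phi(r_*)=r_*^2/\hat T$.

Thus a client is charged quadratically in $\delta_i$ while its drift $h\delta_i$ is below $r_*$, and only linearly afterwards. The fixed-point form of the definition is borrowed from local Rademacher complexities [11].

**Lemma 1.** The drift penalty has the following properties.

(a) $\Phi(s)\le\alpha P+s^2/(4\alpha\hat T)$ for all $s\ge0$ and $\alpha\ge1$.

(b) $P\ge\kappa^2\bar\delta^2/(\kappa/h+1/\hat T)$. In particular, $P\ge h\kappa^2\bar\delta^2/2$, and $P\ge T\kappa^2\bar\delta^2/5$ if $\beta T\le1$.

(c) $P\le\kappa^{2/p}(N+\beta h)^{2/p-1}\,h\,\delta_{(p)}^2$ for all $p\in[1,2]$.

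*Proof.* If $\Phi\equiv0$, all claims are trivial. Otherwise $r_*>0$. Since $\Phi$ is nondecreasing and $\Phi(s)/s$ is nonincreasing, $\Phi(s)\le\max\{P,\ sr_*/\hat T\}$. Young's inequality gives (a).

Next, $\delta_i\min\{h\delta_i,s\}\ge\delta_is-s^2/(4h)$. Hence (a) with $\alpha=1$ gives $P\ge\kappa\bar\delta s-(\kappa/h+1/\hat T)s^2/4$. Maximizing over $s$ proves (b). Its special cases use $\kappa\le1$ and $\kappa/h\le4\beta$, respectively.

For (c), insert $\min\{h\delta_i,r_*\}\le(h\delta_i)^{p-1}r_*^{2-p}$ into $r_*^2=\hat T\Phi(r_*)$ and solve for $r_*$. ∎

### B. Main Results

We first give an inequality for a single round. It remains valid if the design changes between rounds.

**Theorem 1.** For every $u\in\mathbb R^d$, with $r=\|\theta^n-u\|$,

$$
F(\theta^n)-F(u)\le\frac{\|\theta^{n-1}-u\|^2-r^2}{2h}+br+\frac12\Phi\big(4r+2h\|\nabla F(\theta^n)\|\big)+2h\Big(b+\frac{\kappa\bar\delta}8\Big)^2. \tag{4}
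$$

*Proof.* See Appendix A. ∎

Eliminating the distance and the gradient from (4) leads to the quantity

$$
\boxed{\ \mathcal E=\min\Big\{\Delta,\ \frac{B^2}T\Big\}+\sigma\,\big(b^2T+P\big).\ } \tag{5}
$$

**Theorem 2.** Every instance satisfies

$$
\frac1N\sum_{n=1}^Nf_n\le37\,\mathcal E,\qquad f_N\le816\,(1+\ln N)^2\,\mathcal E .
$$

*Proof.* See Appendix B. ∎

The first bound also applies to the best of $\theta^1,\dots,\theta^N$ and, by convexity, to their average. The next theorem shows that it is tight for all parameter values.

**Theorem 3.** There is a universal constant $c>0$ with the following property. For all weights, all parameters satisfying (3), every design and every $N$, some instance of dimension at most $2U$ satisfies

$$
f_n\ge c\,\mathcal E\qquad\text{for all } N/2\le n\le N .
$$

In this instance every $F_i-F$ is linear.

*Proof.* See Appendix C. ∎

**Corollary 1.** $(c/2)\,\mathcal E\le\mathcal W\le37\,\mathcal E$. In particular, the worst-case loss after one round is, up to universal constants,

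$$
\min\Big\{\Delta,\ \frac{B^2}{\eta\tau}\Big\}+\min\{1,\beta\eta\tau\}\,\big(\eta\tau b^2+P\big). \tag{6}
$$

*Proof.* Combine Theorems 2 and 3, noting that at least half of the rounds have $n\ge N/2$. ∎

*Comparison with [3].* Expression (6) replaces [3, Corollary 1]. Since $P\le\eta\tau\delta_{(2)}^2$, it grows at most linearly in $\tau$, and it has no factor $\rho$.

The proof in [3] also requires $F$ to decrease along gradient descent on the scheduled clients' loss. We do not need this condition, and the bound of [3] can fail without it. Take two equally weighted clients with losses $\beta\theta^2/2\mp\delta\theta$, continued linearly far from the origin. Schedule one of them, set $\eta=1/(\beta\tau)$, and let $\theta^0\to0$. The limiting loss is at least $(1-1/e)^2\delta^2/(2\beta)$. The bound of [3] tends to $\delta^2/(2\beta\tau)$, which is smaller for $\tau\ge3$.

*Comparison with (1).* Let all clients participate, so that $b=0$, and put $\zeta=\delta_{(2)}$. Lemma 1(c) with $p=2$ gives $\mathcal E\le B^2/(Nh)+\min\{h,4\beta h^2\}\zeta^2$, and tuning $h\le\tau/\beta$ recovers (1). For any $p\in[1,2]$, the choice $h=\min\{\tau/\beta,\ N/\beta,\ BN^{-1/p}/\delta_{(p)}\}$ gives

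$$
\mathcal W=O\Big(\frac{\beta B^2}{N\min\{\tau,N\}}+\frac{\delta_{(p)}B}{N^{1-1/p}}\Big). \tag{7}
$$

For example, take $\rho=\infty$, $\tau\ge N$, and two clients with $w_i\delta_i=\beta B/N^2$. Then (7) with $p=1$ is $O(\beta B^2/N^2)$ for all weights, whereas (1) diverges as $w_2\to0$.

At the other extreme, take $U\ge2$ equal weights, $\delta_i=\zeta$, $\tau\ge2$ and $\Delta=\beta B^2/2$. If $\beta T\ge1$, Lemma 1(b) gives $P\ge\kappa h\zeta^2/2$. Otherwise $\mathcal E\ge\Delta$. So in this special case (1), capped at $\beta B^2$, is the exact order of the tuned $\mathcal W$, including the range $\zeta<\beta B/\sqrt N$ left open in [6].

## IV. Problem Solution

By Corollary 1, minimizing $\mathcal E$ over any feasible family of designs minimizes $\mathcal W$ up to a universal factor. To gain more, we allow each client its own number of epochs, an extension proposed as future work in [3].

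### A. Aggregation with Individual Epochs

The server keeps a broadcast model $y^n$, with $y^0=\theta^0$. In round $n$, client $i\in S$ runs $\tau_i$ epochs from $y^{n-1}$ and uploads the result $x_i$. In this subsection, $h_i=\eta\tau_i$, $1/h=\sum_{i\in S}\tilde w_i/h_i$ and $T=Nh$. The server computes

$$
y^n=\sum_{i\in S}\frac{h\tilde w_i}{h_i}\,x_i,\qquad
\theta^n=\sum_{i\in S:\,\tau_i\ge2}\tilde w_ix_i+\sum_{i\in S:\,\tau_i=1}\tilde w_iy^n. \tag{8}
$$

The update of $y^n$ is that of FedNova [9], with the harmonic mean as the effective number of epochs. The reported model $\theta^n$ uses different weights, which lets us avoid any restriction on $\beta h_i$. For equal $\tau_i$, both formulas reduce to (2).

**Theorem 4.** Under (8),

$$
\frac1N\sum_{n=1}^Nf_n\le\big(\sqrt V+b\sqrt{2T}\big)^2,\qquad
V=\sum_{i\in S}\tilde w_i\Big(\frac{B^2}{2N\eta\tau_i}+\mathbf 1_{\{\tau_i\ge2\}}\frac{\eta\tau_i\delta_i^2}2\Big).
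$$

*Proof.* See Appendix D. ∎

### B. Choice of the Epochs

With full participation the bound equals $V$, which separates across clients. Suppose that latency and energy limit client $i$ to $K_i$ epochs.

**Corollary 2.** Let all clients participate and $\eta=1/\beta$. Put $t_i=\beta B/(\delta_i\sqrt N)\in(0,\infty]$ and $\tau_i=\min\{K_i,\max\{1,\lfloor t_i\rfloor\}\}$. Then

$$
\frac1N\sum_{n=1}^Nf_n\le\sum_{i=1}^Uw_i\Big(\frac{\beta B^2}{2NK_i}+\frac32\min\Big\{\frac{\beta B^2}N,\ \frac{\delta_iB}{\sqrt N}\Big\}\Big). \tag{9}
$$

*Proof.* If $t_i<2$, then $\tau_i=1$, and the client's term in $V$ is $\beta B^2/(2N)$. This is at most the minimum in (9). If $t_i\ge2$, that minimum is $\delta_iB/\sqrt N$. Since $t_i/2\le\lfloor t_i\rfloor\le t_i$, the two parts of the client's term are at most $\beta B^2/(2NK_i)+\delta_iB/\sqrt N$ and $\delta_iB/(2\sqrt N)$. ∎

A slow or atypical client therefore affects (9) only in proportion to its share of the data.

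**Corollary 3.** Let $\rho=\infty$ and $\Delta=\beta B^2/2$.

(a) The right side of (9) is $O(\mathcal W)$ for every full-participation design with a common $\tau\le\min_iK_i$.

(b) Let $N\ge2$, $\gamma>0$, $w=(1-1/N,\ 1/N)$, $\delta_i=\gamma/w_i$, $\beta\ge N\gamma/B$ and $K_i\ge\beta B/(\gamma\sqrt N)$. Then the right side of (9) is at most $4\gamma B/\sqrt N$, while every design $(S,\eta,\tau)$ has $\mathcal W=\Omega(\gamma B)$.

*Proof.* By Corollary 1, it suffices to bound $\mathcal E$ from below. If $\beta h\le1$, then $\mathcal E\ge\beta B^2/(2N)$, which settles both lower bounds. Otherwise $\kappa=\sigma=1$ and $\mathcal E\ge B^2/(2T)+b^2T+P$.

For (a), we have $B^2/T\ge\beta B^2/(NK_i)$ for all $i$. Lemma 1(b) also gives $\mathcal E\ge B^2/(2Nh)+h\bar\delta^2/2\ge\bar\delta B/\sqrt N$.

For (b), a single scheduled client has $b\ge\gamma$. If both are scheduled, the second client alone gives $\Phi(\gamma T)\ge\gamma^2T\ge(\gamma T)^2/\hat T$. Hence $r_*\ge\gamma T$ and $P\ge\gamma^2T$. In both cases $\mathcal E\ge B^2/(2T)+\gamma^2T\ge\gamma B$. The bound on (9) follows from $\sum_iw_i\delta_i=2\gamma$. ∎

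## V. Conclusion

We have shown that (5) is the order of the worst-case loss of FL for every dataset size vector, divergence vector and fixed design. Individual numbers of epochs can reduce this loss by a further factor of order $\sqrt N$.

The constants have not been optimized, and a squared logarithmic gap remains for the final model when $N>1$. Our lower bound does not cover designs that vary within the $N$ rounds, and we do not claim that (9) is optimal among all algorithms.

## Appendix

Sums over $i$ run over $S$ unless indicated otherwise. Put $g_i=F_i-F$, which is $\delta_i$-Lipschitz. The function

$$
\tilde g=\sum_i\tilde w_ig_i=-\frac1W\sum_{i\notin S}w_ig_i
$$

is then $b$-Lipschitz.

We use two standard facts about a convex $\beta$-smooth function $G$ [12]. The map $y\mapsto y-\eta\nabla G(y)$ is nonexpansive, and $\|\nabla G(y)\|^2\le2\beta(G(y)-\inf G)$.

### A. Proof of Theorem 1

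The first two lemmas are standard. Linear drift bounds of this kind are used, for example, in [4].

**Lemma 2.** Let $G$ be convex and $\beta$-smooth. For all $y,z,u$,

$$
G(z)-G(u)\le\langle\nabla G(y),z-u\rangle+\tfrac\beta2\|z-y\|^2. \tag{10}
$$

Along $y^{m+1}=y^m-\eta\nabla G(y^m)$, the value of $G$ is nonincreasing, and for $0\le m\le\tau$,

$$
G(y^\tau)-G(u)\le\frac{\|y^0-u\|^2-\|y^\tau-u\|^2}{2h},\qquad \|y^m-y^\tau\|\le\|y^0-y^\tau\|. \tag{11}
$$

*Proof.* Smoothness between $y$ and $z$ and convexity between $y$ and $u$ give (10). With $y=y^m$ and $z=y^{m+1}$, it yields

$$
2\eta\big(G(y^{m+1})-G(u)\big)\le\|y^m-u\|^2-\|y^{m+1}-u\|^2 .
$$

Taking $u=y^m$ proves monotonicity. Summing over $m$ then gives the first part of (11), and taking $u=y^\tau$ gives the second. ∎

Write $x=\theta^{n-1}$, $x_i^m=\theta_i^{n,m}$ and $x_i=x_i^\tau$. Let $\phi^m$ be the iterates of gradient descent on the global loss $F$ from $\phi^0=x$.

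**Lemma 3.** We have $\|x_i^m-\phi^m\|\le\eta m\delta_i$ and

$$
\|\theta^n-\phi^\tau\|\le\epsilon:=h\big(b+\beta\eta(\tau-1)\bar\delta/2\big).
$$

*Proof.* A local step is a nonexpansive gradient step on $F$ plus a vector of norm at most $\eta\delta_i$. This proves the first claim. The second then follows from

$$
\phi^\tau-\theta^n=\eta\sum_{m<\tau}\Big(\nabla\tilde g(\phi^m)+\sum_i\tilde w_i\big(\nabla F_i(x_i^m)-\nabla F_i(\phi^m)\big)\Big). \qquad ∎
$$

**Lemma 4.** For arbitrary $z,u$, define the affine function

$$
\Lambda(v)=\frac{\|x-u\|^2-\|v-u\|^2+\|v-z\|^2}{2h}=\frac{\langle x-v,z-u\rangle}h+\frac{\|x-z\|^2}{2h},
$$

and put $C_i=\Lambda(x_i)+F(u)+g_i(u)-g_i(z)$. Then:

(a) $F(x_i)\le C_i+h\delta_i^2/2$.

(b) $F(\phi^\tau)\le C_i+2\delta_i\|z-u\|$.

(c) $F(z)\le C_i$ if $\tau=1$.

*Proof.* By (11) for $F_i$,

$$
F(x_i)-C_i\le g_i(z)-g_i(x_i)-\frac{\|x_i-z\|^2}{2h}\le\delta_i\|x_i-z\|-\frac{\|x_i-z\|^2}{2h}\le\frac{h\delta_i^2}2 .
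$$

This is (a). By (11) for $F$ and Lemma 3,

$$
F(\phi^\tau)-F(u)\le\Lambda(\phi^\tau)\le\Lambda(x_i)+\delta_i\|z-u\| .
$$

Together with $g_i(z)-g_i(u)\le\delta_i\|z-u\|$, this gives (b). Part (c) is (10) for $F_i$ at $y=x$, using $\beta\le1/\eta$. ∎

To prove the theorem, take $z=\theta^n$. Since $\Lambda$ is affine,

$$
\sum_i\tilde w_iC_i=\Lambda(z)+F(u)+\tilde g(u)-\tilde g(z)\le F(u)+\frac{\|x-u\|^2-r^2}{2h}+br .
$$

It remains to bound $X=F(z)-\sum_i\tilde w_iC_i$ by the last two terms of (4).

*Case 1: $\tau=1$.* Lemma 4(c) gives $X\le0$.

*Case 2: $\tau\ge2$ and $\beta h\ge1/4$.* Here $\kappa=1$. Let $\ell(v)=F(z)+\langle\nabla F(z),v-z\rangle$. Convexity and Lemma 3 give both $\ell(x_i)\le F(x_i)$ and $\ell(x_i)\le F(\phi^\tau)+h\delta_i\|\nabla F(z)\|$. For each client we use the better of Lemma 4(a) and (b):

$$
\ell(x_i)-C_i\le\tfrac12\delta_i\min\big\{h\delta_i,\ 4r+2h\|\nabla F(z)\|\big\}.
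$$

Since $\sum_i\tilde w_i\ell(x_i)=F(z)$, averaging gives $X\le\frac12\Phi(4r+2h\|\nabla F(z)\|)$.

*Case 3: $\tau\ge2$ and $\beta h<1/4$.* Here $\kappa=4\beta h$. Apply (10) to $F_i$, once at $y=x_i^m$ and once at $y=\phi^m$. By Lemma 3, the better of the two bounds implies

$$
F_i(z)-F_i(u)\le\langle\nabla F_i(x_i^m),z-u\rangle+\beta\|z-\phi^m\|^2+\beta\eta m\delta_i\min\{h\delta_i,r\}.
$$

Average this over $m<\tau$, and over $i$ with weights $\tilde w_i$. The gradients average to $(x-z)/h$, so

$$
X\le\frac{\Phi(r)}8+\beta\max_{m<\tau}\|z-\phi^m\|^2-\frac{\|x-z\|^2}{2h}.
$$

By (11) and Lemma 3, $\|z-\phi^m\|\le\epsilon+\|\phi^\tau-x\|\le2\epsilon+\|x-z\|$. Since $\beta<1/(4h)$, it follows that $X\le\Phi(r)/8+2\epsilon^2/h$. Finally, $\epsilon\le h(b+\kappa\bar\delta/8)$, which proves (4). ∎

### B. Proof of Theorem 2

*Short horizon: $\beta T<1$.* Let $\chi^n$ be the result of $n\tau$ gradient steps on $F$ from $\theta^0$. Here $\beta\eta(\tau-1)\le\kappa$. Lemma 3 and nonexpansiveness therefore give $\|\theta^n-\chi^n\|\le T(b+\kappa\bar\delta/2)$. Smoothness, Young's inequality and Lemma 1(b) yield

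$$
f_n\le2\big(F(\chi^n)-F(\theta^*)\big)+\beta\|\theta^n-\chi^n\|^2\le2\Delta+\sigma(2b^2T+3P).
$$

By (3), $\Delta\le B^2/T$. Thus $f_n\le3\mathcal E$ for all $n\le N$. From now on, assume $\beta T\ge1$, so that $\sigma=1$.

*Average loss.* By Lemma 1(b), the last term of (4) is at most $4b^2T+P$. Also, $h^2\|\nabla F(\theta^n)\|^2\le2\beta h^2f_n\le2\hat Tf_n$. Lemma 1(a) therefore turns (4) into

$$
F(\theta^n)-F(u)\le\frac{\|\theta^{n-1}-u\|^2-r^2}{2h}+br+\frac{4r^2}{\alpha T}+\frac{2f_n}\alpha+4b^2T+\Big(1+\frac\alpha2\Big)P \tag{12}
$$

for every $\alpha\ge1$.

Choose $u\in\{\theta^0,\theta^*\}$ to minimize $A=F(u)-F(\theta^*)+\|\theta^0-u\|^2/(2T)$. Then $A\le\min\{\Delta,B^2/T\}$. Put

$$
Q=A+6b^2T+17P\le17\mathcal E,\qquad R=\max_{1\le n\le N}\|\theta^n-u\| .
$$

Take $\alpha=32$ and use $br\le r^2/(8T)+2b^2T$. Summing (12) over $n\le k$, for any $k\le N$, and dividing by $N$ gives

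$$
\frac{15}{16N}\sum_{n=1}^kf_n+\frac{\|\theta^k-u\|^2}{2T}\le Q+\frac{R^2}{4T}.
$$

An index $k$ attaining $R$ shows that $R^2\le4TQ$. Then $k=N$ gives $\frac1N\sum_nf_n\le\frac{32}{15}Q\le37\mathcal E$.

*Final loss.* We adapt the suffix-averaging argument of Shamir and Zhang [13]. Let $H=1+\ln N$ and $1\le k<n\le N$. Sum (12) over rounds $k+1,\dots,n$ with $u=\theta^k$ and $\alpha=4H$. In these rounds $r\le2R$, and $2bR\le b^2T+4Q$. Hence

$$
\sum_{j=k+1}^n(f_j-f_k)\le\sum_{j=k+1}^ne_j,\qquad e_j=21HQ+\frac{f_j}{2H}.
$$

Let $\bar f_k$ be the mean of $f_k,\dots,f_n$. The left side equals $(n-k)(n-k+1)(\bar f_{k+1}-\bar f_k)$. Dividing by this product and summing over $k$, we obtain

$$
nf_n\le\sum_{j=1}^nf_j+\sum_{j=2}^n\frac{(j-1)e_j}{n-j+1}.
$$

Thus $M=\max_{1\le n\le N}nf_n$ satisfies $M\le3NQ+21NH^2Q+M/2$. It follows that $f_N\le48H^2Q\le816H^2\mathcal E$. ∎

### C. Proof of Theorem 3

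We write $\gtrsim$ for inequalities up to a universal positive factor. For $\lambda>0$, let

$$
\psi_\lambda(x)=\int_0^x\min\{\beta t,\lambda\}\,dt .
$$

This function is convex and $\beta$-smooth, has minimum $0$ at $0$, and satisfies

$$
\psi_\lambda(x)\ge\tfrac12x\min\{\beta x,\lambda\}\qquad(x\ge0). \tag{13}
$$

Huber functions are the classical hard instances for gradient descent [14], and asymmetric curvature was used to bias local training in [15], [7]. To handle arbitrary weights and schedules, we use pairs of coordinates with opposite linear perturbations. The perturbations cancel in the mean of a pair, while the bias caused by the asymmetry remains.

**Lemma 5.** Let $\tau\ge2$ and $v\in\mathbb R$. Let $x^m$ and $y^m$ be gradient descent iterates on $\psi_\lambda(x)+vx$ and $\psi_\lambda(y)-vy$, respectively. Put $a^m=(x^m+y^m)/2$ and suppose $a^0\ge0$. Then $a^\tau\ge0$ and

$$
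a^\tau\ge a^0-\lambda h+\frac\kappa9\Big(\frac{h|v|}6-a^0\Big)_+ .
$$

*Proof.* By symmetry, assume $v\ge0$. Since $\psi_\lambda'(x)\le\beta x$, we have $a^{m+1}\ge(1-\eta\beta)a^m\ge0$.

Write $\psi_\lambda'=\lambda-\omega$, where $\omega(x)=(\lambda-\beta x)_+$. Put

$$
\Omega=\frac\eta2\sum_{m<\tau}\big(\omega(x^m)+\omega(y^m)\big)\ge0,
$$

so that $a^\tau=a^0-\lambda h+\Omega$. Let $k=\lfloor\tau/2\rfloor$. For $0\le m<\tau-k$, unrolling the two recursions gives

$$
x^{m+k}+y^m\le2a^0-\eta kv+2\Omega .
$$

Use $\omega(x)\ge-\beta x$ and sum over these $m$:

$$
2\Omega\ge\eta\beta(\tau-k)\,(\eta kv-2a^0-2\Omega).
$$

Since $\eta k\ge h/3$ and $\eta(\tau-k)\ge h/2$, this implies $\Omega\ge\frac{\beta h}{2+\beta h}(hv/6-a^0)_+$. Finally, $\beta h/(2+\beta h)\ge\kappa/9$. ∎

First replace every $\delta_i$ by $\delta_i/8$. This shrinks the class of instances, preserves (3), and divides $b^2$ and $P$ by $64$. We may therefore assume $\delta_{\max}:=\max_i\delta_i\le\rho/4$.

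It suffices to give one instance for each nonzero term among $\min\{\Delta,B^2/T\}$, $\sigma b^2T$ and $\sigma P$, and to select the instance for the largest term. Each instance has the form

$$
F_i=F+\langle v_i,\cdot\rangle,\qquad \sum_{i=1}^Uw_iv_i=0,\qquad \|v_i\|\le\delta_i .
$$

Assumption 2 is arranged in Step 5. Below, $N/2\le n\le N$ in all bounds on the loss.

*Step 1: initialization.* Take $v_i=0$, $\theta^0=B$ and $F=\psi_\lambda$, with $\lambda=\min\{\Delta/B,\ B/(2T)\}$. Then $f_0\le\Delta$ and $\theta^n\ge B-\lambda T\ge B/2$. By (3), $\lambda\le\beta B/2$. Hence (13) gives

$$
f_n\ge\lambda B/4\ge\tfrac18\min\{\Delta,B^2/T\}.
$$

*Step 2: scheduling bias.* Take $\theta^0=0$, $F=\psi_{b/2}$ and

$$
v_i=-\frac{bW\delta_i}{\sum_{j\in S}w_j\delta_j}\quad(i\in S),\qquad v_i=\frac{bW\delta_i}{\sum_{j\notin S}w_j\delta_j}\quad(i\notin S).
$$

These slopes are admissible by Definition 1, and $\sum_i\tilde w_iv_i=-b$. Since $F'\le b/2$, each round increases the model by at least $hb/2$. So $\theta^n\ge bT/4$, and (13) gives $f_n\ge\sigma b^2T/32$.

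*Step 3: the drift instance.* Here $P>0$, so $\tau\ge2$. Call $w_i\delta_i$ the mass of client $i$. By (3), no client has more than half of the total mass. We can therefore split all $U$ clients into sets $J$ and $J'$, each with at least a third of it. Indeed, either one client has at least a third, or we add clients until a third is first reached.

Name the sets so that $J\cap S$ contributes at least half of $\Phi(r_*)$. For $k\ge0$, define

$$
s_k=2^{-k}r_*,\qquad J_k=\big\{i\in J\cap S:\ s_k\le\min\{h\delta_i,r_*\}<2s_k\big\},\qquad \mu_k=\kappa\sum_{i\in J_k}\tilde w_i\delta_i ,
$$

and retain only the nonempty groups. Then

$$
\sum_k\mu_ks_k\ge\frac P4,\qquad \sum_ks_k^2\le\frac43P\hat T,\qquad \sigma\mu_k\le8\beta s_k . \tag{14}
$$

The first two inequalities follow from the definitions. For $k\ge1$, the third follows from $h\delta_i<2s_k$ and $\kappa\le4\beta h$. For $k=0$, it follows from $\mu_0r_*\le\Phi(r_*)\le r_*^2/T$ and $\sigma\le\beta T$.

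Give each group two coordinates $\theta_k,\theta_k'$, with unit vectors $\mathbf e_k,\mathbf e_k'$. Set $\theta^0=0$ and

$$
F(\theta)=\sum_k\big(\psi_{\lambda_k}(\theta_k)+\psi_{\lambda_k}(\theta_k')\big),
$$

where $\lambda_k$ is chosen in Step 4. Put $v_i=\frac{\delta_i}3(\mathbf e_k-\mathbf e_k')$ for $i\in J_k$, and $v_i=0$ for the other clients of $J$. For $j\in J'$, put

$$
v_j=-\delta_j\,\frac{\sum_{i\in J}w_iv_i}{\sum_{i\in J'}w_i\delta_i}.
$$

Then $\sum_{i=1}^Uw_iv_i=0$. The mass of $J$ is at most twice that of $J'$, so every client has $\|v_i\|\le\frac{2\sqrt2}3\delta_i\le\delta_i$.

*Step 4: the loss of the drift instance.* The pairs evolve independently. Fix $k$, and let $a_n$ be the mean of its two coordinates in $\theta^n$. Every client has opposite slopes in these coordinates. Lemma 5 therefore applies to all clients, and $a_n\ge0$ in every round. By convexity and (13), the pair contributes at least $a_n\min\{\beta a_n,\lambda_k\}$ to $f_n$. We claim that $\lambda_k$ can be chosen so that

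$$
a_n\min\{\beta a_n,\lambda_k\}\gtrsim\sigma\mu_k\min\{s_k,\hat T\mu_k\}. \tag{15}
$$

Suppose first that $\beta h^2\le T$, so $\hat T\le2T$. Take $\lambda_k=\mu_k/648$. In every round $j$, Lemma 5 gives

$$
a_j\ge a_{j-1}-\lambda_kh+\frac\kappa9\sum_{i\in J_k}\tilde w_i\Big(\frac{h\delta_i}{18}-a_{j-1}\Big)_+ .
$$

The right side is nondecreasing in $a_{j-1}$. If $a_{j-1}\le s_k/36$, each positive part is at least $h\delta_i/36$. Hence

$$
a_j\ge\min\{a_{j-1},\ s_k/36\}+h\mu_k/648 .
$$

Induction gives $a_n\gtrsim\min\{s_k,T\mu_k\}$. The last inequality of (14) then gives $\min\{\beta a_n,\lambda_k\}\gtrsim\sigma\mu_k$, which proves (15).

Suppose next that $\beta h^2>T$. Then $\kappa=\sigma=1$ and $\hat T\le2\beta h^2$. Take $\lambda_k=s_k/(324h)$. By Lemma 5, a client in $J_k$ ends each round with pair mean at least $h\delta_i/162-\lambda_kh\ge h\delta_i/324$. Every other client ends with a nonnegative pair mean. Thus $a_n\ge h\mu_k/324$, and (15) follows again.

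Now $\mu_k\min\{s_k,\hat T\mu_k\}\ge\frac38\mu_ks_k-\frac9{256}s_k^2/\hat T$. By (14), these quantities sum to at least $3P/64$. Summing (15) over $k$ gives $f_n\gtrsim\sigma P$.

*Step 5: the Lipschitz condition.* In any coordinate of these instances, let $L$ be the largest absolute entry of the vectors $v_i$. A local step maps $x$ to at least $(1-\eta\beta)x-\eta L$, so all iterates stay in $[-L/\beta,\infty)$. Replacing $\psi_\lambda'$ by $\max\{-L,\psi_\lambda'\}$ therefore changes neither the iterates nor their losses. It also preserves convexity, smoothness and the minimum at $0$.

The losses in Step 1 are then Lipschitz with constant $\lambda\le\rho$. Those in Step 2 have constant at most $2\delta_{\max}\le\rho$.

For the drift instance, let $L_k$ be the value of $L$ in pair $k$, and let $d_k=\max_{i\in J_k}\delta_i$. Then $\lambda_k\le d_k/3\le L_k$. If $k_0$ is the first retained index, we have $s_{k_0}\le h\delta_{\max}$ and $d_k<2s_k/h$ for $k>k_0$. Thus $\sum_kd_k\le3\delta_{\max}$. Accounting separately for $J$ and $J'$,

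$$
\sum_kL_k\le\frac13\sum_kd_k+\frac23\delta_{\max}\le\frac53\delta_{\max}.
$$

Consequently $\|\nabla F_i\|\le\sqrt2\sum_kL_k+\delta_{\max}\le4\delta_{\max}\le\rho$. ∎

### D. Proof of Theorem 4

Apply Lemma 4 to client $i$ with $h_i$ in place of $h$, and with $x=y^{n-1}$, $z=y^n$ and $u=\theta^*$. Denote its affine function by $\Lambda_i$, and put $r_n=\|y^n-\theta^*\|$. The weights $h\tilde w_i/h_i$ sum to one and average the $x_i$ to $z$. Hence

$$
\sum_i\tilde w_i\Lambda_i(x_i)=\frac{r_{n-1}^2-r_n^2}{2h}.
$$

Use Lemma 4(a) when $\tau_i\ge2$ and Lemma 4(c) when $\tau_i=1$. Jensen's inequality for the reported model in (8) gives

$$
f_n\le\frac{r_{n-1}^2-r_n^2}{2h}+br_n+\frac12\sum_{i:\,\tau_i\ge2}\tilde w_ih_i\delta_i^2 .
$$

With $R=\max_{1\le n\le N}r_n$, it follows that for every $k\le N$,

$$
\frac1N\sum_{n=1}^kf_n+\frac{r_k^2}{2T}\le V+bR .
$$

An index attaining $R$ gives $R\le2bT+\sqrt{2TV}$. Taking $k=N$ bounds the average loss by $V+b\sqrt{2TV}+2b^2T\le(\sqrt V+b\sqrt{2T})^2$. ∎
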